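\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{Def}{Definition}
\newdefinition{rmk}{Remark}
\newdefinition{exa}{Example}
\newproof{pf}{Proof}
\newcommand{\bS}{\mathbf{S}}

\begin{document}
\begin{frontmatter}

\title{A Graded Count Sketch Kaczmarz Method With Nearly Optimal Rate For Large Overdetermined Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how much of the speed of the greedy Kaczmarz method an oblivious sketch can retain. An $m\times n$ system is compressed once to $d$ rows by two count sketches whose bucket probabilities decrease geometrically. At all points simultaneously, a greedy step on the sketched system then gains essentially as much as a greedy step among $d/(n\,{\rm polylog}\,m)$ freshly sampled equations of the original system. No oblivious sketch, however dense, can guarantee more. In particular, $n\,{\rm polylog}\,m$ rows replace the $n^2$ rows of the count sketch Kaczmarz method, and with $n^2$ rows the new method can need $n/{\rm polylog}\,n$ times fewer iterations.
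\end{abstract}

\end{frontmatter}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b
\end{equation}
be a consistent linear system, where $A\in R^{m\times n}$ has full column rank and $m\gg n$. Rescaling an equation does not move its hyperplane, so we assume throughout that the rows of $A$ have unit length. A step of the Kaczmarz method \cite{Kaczmarz} projects the iterate onto one of these hyperplanes. The randomized Kaczmarz (\texttt{RK}) method \cite{SV} draws it at random. The maximal weighted residual Kaczmarz (\texttt{MWRK}) method \cite{Motzkin,BaiWu,DuGao} takes the farthest one. The sampling Kaczmarz--Motzkin (\texttt{SKM}) method \cite{DHN,HaddockMa} takes the farthest among $\beta$ freshly sampled ones.

To compare these rules, let $I$ be a uniformly random subset of $\{1,\ldots,m\}$ of size $\beta$, and put
$$
\|y\|_{[\beta]}=\Big(\mathbb E\max_{i\in I}y_i^2\Big)^{1/2},\qquad
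\gamma_\beta(A)=\min_{\|x\|_2=1}\|Ax\|_{[\beta]}^2 .
$$
If the current error is $e$, an \texttt{SKM} step lowers $\|e\|_2^2$ by $\|Ae\|_{[\beta]}^2$ on average. So $1-\gamma_\beta(A)$ is the convergence factor of \texttt{SKM}, and we call $\gamma_\beta(A)$ its rate. The rate of \texttt{RK} is $\gamma_1(A)=\sigma_{\min}^2(A)/\|A\|_F^2$, and that of \texttt{MWRK} is $\gamma_m(A)$ \cite{Nutini}. One always has $\gamma_1\le\gamma_\beta\le\beta\gamma_1$, and the growth in $\beta$ can be linear.

Because an \texttt{MWRK} step reads the whole matrix, Zhang and Li \cite{ZhangLi} proposed the count sketch Kaczmarz (\texttt{CSK}) method. It compresses (\ref{sys}) once by a count sketch \cite{CCF} with about $n^2$ rows and runs \texttt{MWRK} on the result. They used the subspace embedding property \cite{CW} to prove a rate of order $\sigma_{\min}^2(A)/(n\|A\|_2^2)\le\gamma_1(A)$. Embeddings with $O(n)$ rows are now known for $O(\log n)$ stacked count sketches \cite{Heidary}. If only the lower embedding bound is wanted, then $O(\sqrt{\log n})$ of them suffice \cite{Beretta}, while a constant number do not \cite{HRT}. In the argument of \cite{ZhangLi}, all such results lead to a rate of order at most $\gamma_1(A)$, which gives no credit for greedy selection. Rebrova and Needell \cite{RN} obtained a logarithmic gain with a Gaussian sketch that is redrawn at every step.

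This leaves the question behind the \texttt{CSK} method unanswered. How much of the advantage of greedy selection can survive one oblivious sketch with $d$ rows, that is, one drawn without looking at $A$, and which sketch should be used? We show that the answer is $\gamma_{\lfloor d/n\rfloor}(A)$, up to powers of $\log m$.

The rate is attained by a graded count sketch Kaczmarz (\texttt{GCSK}) method, whose sketch has two nonzeros per column. With $d=O(\beta n\log^8m)$ rows, each of its steps gains at least $99\%$ of the expected gain of an \texttt{SKM} step with sample size $\beta$ from the same point (Theorem \ref{main}). Conversely, whatever the \texttt{SKM} rates of the matrix are, no oblivious sketch can guarantee more than $\gamma_{\lfloor d/n\rfloor}$ times a logarithmic factor from them (Theorem \ref{lower}). The ordinary count sketch can miss this optimum by a factor of almost $d/n$ (Example \ref{ex2}).

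Hashing at geometrically decreasing rates goes back to Indyk and Woodruff \cite{IW}. Apart from level weights and the choice of parameters, each half of our sketch is the one used by Verbin and Zhang \cite{VZ} and by Clarkson and Woodruff \cite{CWM} for other norms and for robust regression. Woodruff and Zhang \cite{WZ} sketched subspaces of $\ell_p$ into $\ell_\infty$ with distortion polynomial in $n$. What is new here is the bound for the largest weighted residual, which holds on the whole column space with a constant close to one, together with its optimality.

Section \ref{sec2} describes the \texttt{GCSK} method and proves its convergence. Section \ref{sec3} compares it with all other oblivious sketches and with \texttt{CSK}.

\section{The \texttt{GCSK} method}\label{sec2}
We write $B^{(j)}$ for the $j$th row of a matrix $B$, $[m]=\{1,\ldots,m\}$, and $\ell=\lceil\log_2m\rceil$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. We also put
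$$
g(B,x)=\max_{j}\frac{|B^{(j)}x|^2}{\|B^{(j)}\|_2^2},\qquad
\gamma(B)=\min_{\|x\|_2=1}g(B,x),
$$
where a zero row contributes $0$. Thus $\gamma(A)=\gamma_m(A)$.

\begin{Def}{(Graded count sketch).}\label{def}
A graded count sketch of width $w$ has $\ell w$ rows, called buckets, divided into $\ell$ levels of $w$ buckets. A bucket $j$ of level $t\in[\ell]$ has probability
$$
q_j=\frac{2^{-t}}{(1-2^{-\ell})\,w}.
$$
Each of the $m$ columns has exactly one nonzero entry. Its position is $j$ with probability $q_j$, and its value is a uniformly random sign. All positions and signs are independent.
\end{Def}

\begin{alg}\label{alg}
The \texttt{GCSK} method for (\ref{sys})
\begin{enumerate}[]
\item \mbox{INPUT:} $A$ with unit rows, $b$, a multiple $d=2\ell w$ of $2\ell$, and $x_0\in R^n$
\item \mbox{OUTPUT:} An approximation of the solution $x_\star$
\item \mbox{Initialize:} Stack two independent graded count sketches of width $w$ to form $\bS\in R^{d\times m}$. Put $\widetilde A=\bS A$ and $\widetilde b=\bS b$.
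\item For $k=0,1,2,\ldots$
\item ~~~~Among the nonzero rows of $\widetilde A$, choose $j$ maximizing $|\widetilde b^{(j)}-\widetilde A^{(j)}x_k|/\|\widetilde A^{(j)}\|_2$.
\item ~~~~Put $x_{k+1}=x_k+\big(\widetilde b^{(j)}-\widetilde A^{(j)}x_k\big)(\widetilde A^{(j)})^T/\|\widetilde A^{(j)}\|_2^2$.
\item End for
\end{enumerate}
\end{alg}

\begin{rmk}
Forming $\widetilde A$ takes two additions per nonzero entry of $A$, and a step costs $O(dn)$ operations, as in \texttt{CSK}. The reason for the grading is the following. A bucket holding $r$ equations has length about $\sqrt r$, so it divides each of their residuals by about $\sqrt r$. Small buckets therefore detect residuals that are frequent and moderate, and large buckets detect those that are rare and large. The greedy rule finds the right level by itself.
\end{rmk}

The analysis rests on two elementary lemmas. The first shows that $g$ controls the iteration count from both sides.

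\begin{lem}\label{step}
Apply Kaczmarz steps to a system $Bx=Bx_\star$, and put $e_k=x_k-x_\star$. An \texttt{MWRK} step gives $\|e_{k+1}\|_2^2=\|e_k\|_2^2-g(B,e_k)$. Under any selection rule, $\|e_k\|_2\le\|e_0\|_2/2$ requires $k\,g(B,e_0)\ge\|e_0\|_2^2/4$.
\end{lem}

\begin{pf}
If $a^T$ is the chosen row, scaled to unit length, then $e_{k+1}=(I-aa^T)e_k$. This gives the first claim. Moreover,
$$
e_{k+1}-e_0=(I-aa^T)(e_k-e_0)-aa^Te_0
$$
is an orthogonal decomposition. By induction, $\|e_k-e_0\|_2^2\le k\,g(B,e_0)$, which gives the second claim.
\end{pf}

The second lemma is a known covering bound. Its proof by relaxation steps follows Zhang \cite{TZhang}.

\begin{lem}\label{net}
Let $v_1,\ldots,v_N\in R^n$, where $N\le m$ and $\|v_i\|_2^2\le\nu\le m^2$, and let $\Delta\ge1$. There is a set $\mathcal N\subset R^n$ with
$$
\ln|\mathcal N|\le C\ell\min\{n,\ \nu m/\Delta^2\}
$$
such that every $z$ with $\|z\|_2^2\le2m$ has a point $\hat z\in\mathcal N$ with $\max_i|v_i^T(z-\hat z)|\le\Delta/4$.
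\end{lem}

\begin{pf}
The ball has a Euclidean $1/(4m)$-net with at most $(1+8m\sqrt{2m})^n$ points, which gives the first bound. For the second, start from $\hat z=0$. While some $i$ has $|v_i^T(z-\hat z)|>\Delta/4$, add $\pm\Delta v_i/(4\nu)$ to $\hat z$, with the sign of $v_i^T(z-\hat z)$. Each step lowers $\|z-\hat z\|_2^2$ by at least $\Delta^2/(16\nu)$. So there are at most $32\nu m/\Delta^2$ steps, and at most $(2N+1)^{32\nu m/\Delta^2}$ possible outcomes.
\end{pf}

\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. Let $A$ have unit rows, let $d=2\ell w\le m$, and suppose that
$$
\varepsilon:=C_0\,n\ell^8/d\le1/2 .
$$
Then, with probability at least $0.99$, the sketch of Algorithm \ref{alg} satisfies
\begin{equation}\label{pointwise}
g(\bS A,x)\ \ge\ \frac{\|Ax\|_{[\beta]}^2}{1+\beta\varepsilon}
\qquad\text{for all }x\in R^n\text{ and all }\beta\in[m].
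\end{equation}
On this event, for every consistent right-hand side, every $x_0$ and every $\beta\in[m]$, the \texttt{GCSK} iterates satisfy
$$
\|x_k-x_\star\|_2^2\le\Big(1-\frac{\gamma_\beta(A)}{1+\beta\varepsilon}\Big)^k\|x_0-x_\star\|_2^2 .
$$
\end{thm}

\begin{pf}
The last assertion follows from (\ref{pointwise}) and Lemma \ref{step}. Let the columns of $U\in R^{m\times n}$ be an orthonormal basis of the column space of $A$, and let $u_i^T$ be the rows of $U$. Put
$$
K=\{z\in R^n:\ |(\bS U)^{(j)}z|\le\|\widetilde A^{(j)}\|_2\text{ for all }j\}.
$$
If $Ax=Uz$, then $g(\bS A,x)\le1$ exactly when $z\in K$. Call $z$ \emph{admissible} if $z\in K$ and $\|z\|_2^2\le2m$, and write $y=Uz$. We will show that, with probability at least $0.99$,
\begin{equation}\label{tail}
\sum_{i:\,|y_i|>1}y_i^2\le\varepsilon m\qquad\text{for all admissible }z .
\end{equation}

This suffices. Indeed, (\ref{tail}) gives $\|z\|_2^2=\|y\|_2^2\le3m/2$ for admissible $z$. Since $K$ is convex and contains $0$, all its points are then admissible. Each index lies in the sample $I$ with probability $\beta/m$, so (\ref{tail}) gives $\|y\|_{[\beta]}^2\le1+\beta\varepsilon$ on $K$. Now (\ref{pointwise}) follows by homogeneity.

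Below, $\Lambda$ is a large absolute constant and $C_0$ is chosen after it. The hypothesis makes $m$ and $w/(n\ell^2)$ as large as we wish. Definition \ref{def} shows that $q_j\le1/w$ for all $j$, and that for each $q^*\in[1/m,1/w]$ some level has a bucket probability in $[q^*/2,q^*]$.

We will also use the usual Poisson comparison. The bucket counts of $p\ge1$ given rows in one sketch are distributed as independent Poisson variables with means $pq_j$, conditioned on having sum $p$. That condition has probability at least $1/(e\sqrt p)$. Hence an event that concerns the counts of a set of rows and of its complement has at most $e^2m$ times its probability in the Poisson model.

\medskip\noindent
\emph{Step 1: a typical sketch.} As in \cite{CW}, we split the rows by leverage score. Call row $i$ \emph{heavy} if $\|u_i\|_2^2>\mu:=12n/w$, and \emph{light} otherwise. The set $H$ of heavy rows has $|H|\le w/12$. Let
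$$
\xi_j=\sum_{i\notin H}\bS_{ji}u_i
$$
be the light part of bucket $j$. As in cuckoo hashing \cite{PR}, form the bipartite multigraph on the buckets in which every heavy row is an edge joining its two buckets. Let $\mathcal G$ be the event that this graph is a forest whose trees have at most $2\ell$ vertices, and that for all $j$
\begin{equation}\label{norms}
\|\widetilde A^{(j)}\|_2^2\le72\ell^2\max\{1,mq_j\},\qquad \|\xi_j\|_2^2\le72\ell^2\mu .
\end{equation}

A sum $X$ of independent variables in $[0,1]$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$. So, except with probability $2m^{-6}$, bucket $j$ holds at most $6\ell\max\{1,mq_j\}$ rows and its light rows have $\sum\|u_i\|_2^2\le6\ell\mu$. For independent signs $s_i$, we have $\Pr(\|\sum s_iv_i\|_2^2>t\sum\|v_i\|_2^2)\le2e^{-t/2}$ \cite{Pinelis}. Taking $t=12\ell$ shows that (\ref{norms}) holds for all $j$ except with probability $6m^{-5}$.

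A cycle of length $2p$ requires $2p$ distinct heavy rows with $2p$ independent collisions, alternately in the two sketches. Each collision has probability at most $1/w$. So a cycle exists with probability at most $\sum_{p\ge1}12^{-2p}=1/143$. A connected set of $p=2\ell$ edges requires a labelled tree of collisions on $p$ heavy rows. This has probability at most
$$
\binom{|H|}{p}p^{p-2}(2/w)^{p-1}\le w(2e/12)^p\le1/m .
$$
Thus $\Pr(\mathcal G)\ge1-1/143-2/m$.

Define
$$
\Delta_0=4\sqrt{72}\,\ell,\qquad\Theta=\Delta_0\sqrt{m/w},\qquad\nu=\frac{n\Theta^2}{m},\qquad E(\Delta)=\frac{\ell n\Theta^2}{\Delta^2}.
$$
On $\mathcal G$, every row of $\widetilde A$ has length at most $\Theta/4$. All light $u_i$ and all $\xi_j$ have squared length at most $\nu$, so their inner products with an admissible $z$ are at most $\sqrt{2n}\,\Theta$ in absolute value.

Steps 2 to 4 show that on $\mathcal G$, outside an event of probability $C\ell/m^2$, every admissible $z$ has the following properties.
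\begin{enumerate}[(a)]
\item For $1\le\Delta\le\Theta$, at most $CE(\Delta)$ rows have $|y_i|>\Delta$.
\item For $\Delta\ge\Theta$, at most $CE(\Delta)$ light rows have $|y_i|>\Delta$.
\item For $\Delta\ge\Theta$, at most $CE(\Delta)$ buckets have $|\xi_j^Tz|>\Delta$.
\end{enumerate}
Step 2 proves (a) for $\Delta\le2\Delta_0$. All three counts decrease with $\Delta$, and $E(\Delta/2)=4E(\Delta)$. So for the remaining cases it is enough to treat the $O(\ell)$ \emph{grid values} $\Delta=2^t\Theta$, $t\in\mathbb Z$, that lie in $[\Delta_0,\sqrt{2n}\,\Theta]$, each with failure probability $m^{-2}$. Steps 2 and 3 use only the first of the two sketches.

\medskip\noindent
\emph{Step 2: buckets with one row.} The set $T=\{i:|u_i^Tz|>1\}$ is determined by which of $2m$ fixed half-spaces contain $z$. So it takes at most $(2m+1)^n$ values. If $z\in K$, no row of $T$ is alone in its bucket, because the rows of $A$ have unit length.

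Fix one such $T$ with $|T|\ge\Lambda\ell nm/w$, and take a level with bucket probability $q\in[1/(2m),1/m]$. In the Poisson model, each of its $w$ buckets independently consists of a single row of $T$ with probability $|T|qe^{-mq}\ge|T|/(2em)$. A union bound over $T$ gives the failure probability
$$
(2m+1)^n\,e^2m\,e^{-\Lambda\ell n/(2e)}\le m^{-2}.
$$
Otherwise, for every $z\in K$, at most $\Lambda\ell nm/w=\Lambda E(\Delta_0)$ rows have $|y_i|>1$. This proves (a) for $\Delta\le2\Delta_0$.

\medskip\noindent
\emph{Step 3: many large residuals cannot all cancel.} Fix a grid value $\Delta$ and put
$$
q^*=\frac1w\min\Big\{1,\frac{\Delta^2}{\Theta^2}\Big\},\qquad
F=wq^*E(\Delta)=\min\{E(\Delta),\ell n\},\qquad
p=\lceil\Lambda E(\Delta)\rceil .
$$
Then $q^*\ge1/m$ and $F\ge\ell/2$. Take a level with bucket probability $q\in[q^*/2,q^*]$. We have $pq\le2\Lambda\ell n/w\le1$ and $pqw\ge\Lambda F/2$. Since $mq\le\Delta^2/\Delta_0^2$, the buckets of this level satisfy $\|\widetilde A^{(j)}\|_2\le\Delta/4$ on $\mathcal G$.

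If $\Delta\le\Theta$, call all rows and all buckets of this level \emph{eligible}. If $\Delta>\Theta$, condition on the positions of the heavy rows, and call eligible only the light rows and those buckets of this level that contain no heavy row. In both cases at least $w/2$ buckets are eligible. Lemma \ref{net}, applied to the eligible $u_i$, gives a deterministic net $\mathcal N$ with at most $e^{CF}$ points.

Suppose that an admissible $z$ has $p$ eligible rows with $|y_i|>\Delta$. Its net point $\hat z$ then has at least $p$ eligible rows with $|u_i^T\hat z|>3\Delta/4$. Let $T$ consist of the first $p$ of these, so that $T$ depends only on $\hat z$. For $i\in T$,
\begin{equation}\label{sign}
|y_i|>\Delta/2,\qquad{\rm sign}(y_i)={\rm sign}(u_i^T\hat z).
\end{equation}
We fix $\hat z$ and bound the probability that $\mathcal G$ holds and some admissible $z$ satisfies (\ref{sign}).

In the Poisson model, each eligible bucket independently receives a row of $T$ with probability $1-e^{-pq}\ge pq/2$. The expected number of such buckets is at least $\Lambda F/8$. By the Chernoff bound, in the actual sketch they form a set $J$ with $|J|\ge\Lambda F/16$, except with probability $e^2m\,e^{-\Lambda F/64}$.

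For $j\in J$, let $i_j$ be the first row of $T$ in bucket $j$ and let $s_j$ be its sign. Condition on all positions and on all signs other than the $s_j$. Then
$$
(\bS U)^{(j)}=(s_ju_{i_j}+\zeta_j)^T
$$
with fixed vectors $\zeta_j$ of length at most $m$. If $\Delta>\Theta$, the left side is $\xi_j^T$. In that case we may assume $\|\zeta_j\|_2^2\le4\nu$, since otherwise $\mathcal G$ fails for every choice of the $s_j$. In both cases Lemma \ref{net}, applied to the $\zeta_j$, gives a net $\mathcal N'$ with at most $e^{CF}$ points that does not depend on the $s_j$.

If $\mathcal G$ holds and $z$ is admissible, then $|s_jy_{i_j}+\zeta_j^Tz|\le\Delta/4$. By (\ref{sign}), $\zeta_j^Tz$ exceeds $\Delta/4$ in absolute value and has the sign of $-s_jy_{i_j}$. The point $z'\in\mathcal N'$ that belongs to $z$ therefore satisfies
$$
s_j=-{\rm sign}(u_{i_j}^T\hat z)\,{\rm sign}(\zeta_j^Tz')\qquad\text{for all }j\in J .
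$$
For a given $z'$ this has probability at most $2^{-|J|}$. Summing over both nets gives the failure probability
$$
e^{CF}\big(e^2m\,e^{-\Lambda F/64}+e^{CF}2^{-\Lambda F/16}\big)\le m^{-2},
$$
because $F\ge\ell/2$ and $\Lambda$ is large. This completes the proof of (a) and (b).

\medskip\noindent
\emph{Step 4: the light parts of the buckets.} Fix a grid value $\Delta\ge\Theta$, so that $E(\Delta)\ge\ell/2$, and let $p=\lceil\Lambda E(\Delta)\rceil$. Condition on the positions and signs of the light rows. We may assume $\|\xi_j\|_2^2\le\nu$ for all $j$. Lemma \ref{net}, applied to the $\xi_j$, gives a net with at most $e^{CE(\Delta)}$ points.

Suppose that $\mathcal G$ holds and an admissible $z$ has $p$ buckets with $|\xi_j^Tz|>\Delta$. Let $\hat z$ be its net point, and take the first $p$ buckets with $|\xi_j^T\hat z|>3\Delta/4$. Each of them has $|\xi_j^Tz|>\Delta/2>\|\widetilde A^{(j)}\|_2$. Since $z\in K$, each must contain a heavy row. But $p$ given buckets all contain a heavy row with probability at most $(|H|/w)^p\le12^{-p}$. The failure probability is thus at most $e^{CE(\Delta)}12^{-p}\le m^{-2}$, which proves (c).

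\medskip\noindent
\emph{Step 5: the heavy rows.} With probability at least $1-1/143-2/m-C\ell/m^2\ge0.99$, the event $\mathcal G$ and properties (a), (b), (c) all hold. Let $z$ be admissible and put $r_j=\sum_{i\in H}\bS_{ji}y_i$. Then
$$
|r_j|\le\Theta/4+|\xi_j^Tz| .
$$
Root each tree of the forest. If $i$ is the edge from bucket $j$ to its parent, then $|y_i|$ is at most $|r_j|$ plus the sum of $|y_{i'}|$ over the edges $i'$ from $j$ to its children. By induction from the leaves, $|y_i|$ is at most the sum of $|r_j|$ over the tree that contains $i$.

Let $\Delta\ge4\ell\Theta$. If a heavy row has $|y_i|>\Delta$, its tree has a bucket with $|r_j|>\Delta/(2\ell)$, and hence with $|\xi_j^Tz|>\Delta/(4\ell)$. By (c), the number of such rows is at most
$$
2\ell\cdot CE\big(\Delta/(4\ell)\big)\le C\ell^3E(\Delta).
$$
For $\Theta\le\Delta\le4\ell\Theta$, property (a) bounds the number of all rows with $|y_i|>\Delta$ by $CE(\Theta)\le C\ell^2E(\Delta)$. Together with (a) and (b), this gives
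$$
|\{i:|y_i|>\Delta\}|\le C\ell^3E(\Delta)\le\frac{C\ell^6nm}{w\Delta^2}\qquad\text{for all }\Delta\ge1 .
$$
Finally, $|y_i|\le\sqrt{2m}$. Summing over the $O(\ell)$ ranges $2^t<|y_i|\le2^{t+1}$, $t\ge0$, bounds the left side of (\ref{tail}) by $C\ell^7nm/w=2C\ell^8nm/d$. This proves (\ref{tail}) if $C_0$ is large.
\end{pf}

\begin{rmk}
For $\beta=1$, Theorem \ref{main} says that $O(n\log^8m)$ rows retain $99\%$ of the rate $\sigma_{\min}^2(A)/\|A\|_F^2$. We have not tried to lower the exponent $8$. Both sketches are needed, by the birthday argument of \cite{NN}. Suppose that $n-1$ coordinate vectors occur once each as rows of $A$, and that all other rows equal the remaining coordinate vector. A single count sketch, graded or not, loses rank when two of these $n-1$ rows share a bucket. This is likely unless $d\ge cn^2$.
\end{rmk}

\section{Comparison with other sketches}\label{sec3}
The comparisons in this section are proved rather than measured. Taking $\beta=\lfloor d/n\rfloor$ in Theorem \ref{main} gives
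\begin{equation}\label{achieved}
\gamma(\bS A)\ge c\,\gamma_{\lfloor d/n\rfloor}(A)/\ell^{8}.
\end{equation}
We first show that no oblivious sketch can improve this guarantee by more than logarithmic factors. This is not due to one special family of matrices: the \texttt{SKM} rates of the hard matrix can be prescribed by an arbitrary matrix $A_0$. The idea is to append random columns, which spread a few large sketched residuals over all rows of the sketch. It is a version of the quotient property from compressed sensing \cite{Woj}.

\begin{thm}\label{lower}
Let $C_1\ln m\le n\le d\le m$ and $m\ge C_1n$, where $C_1$ is a large absolute constant. Let $A_0\in R^{m\times n}$ have unit rows and full column rank, and let $\bS\in R^{d\times m}$ be a random matrix with any distribution. Then there is a fixed matrix $A\in R^{m\times2n}$ with unit rows such that
\begin{equation}\label{profile}
\frac{c}{\ln m}\,\gamma_\beta(A_0)\le\gamma_\beta(A)\le\gamma_\beta(A_0)\qquad\text{for all }\beta\le m/n,
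\end{equation}
and, with probability at least $0.9$,
\begin{equation}\label{cap}
\gamma(\bS A)\le C\ln m\cdot\gamma_{\lfloor d/n\rfloor}(A_0).
\end{equation}
\end{thm}

\begin{pf}
Let $\Pi$ be a uniformly random signed permutation matrix. Independently, let $G\in R^{m\times n}$ have independent uniform entries $\pm1/\sqrt n$. Put
$$
A=\tfrac1{\sqrt2}\,[\,\Pi A_0,\ G\,].
$$
We show that (\ref{profile}) has probability at least $0.99$, and that for each fixed $\bS$, (\ref{cap}) has probability at least $0.97$. Averaging over $\bS$ then yields the required realization of $A$.

\medskip\noindent
\emph{Proof of (\ref{profile}).} The upper bound follows by testing vectors $(x,0)$. For the lower bound, let $U$ be an orthonormal basis matrix for the column space of $\Pi A_0$. With probability at least $0.99$,
$$
\sigma_{\min}(G)\ge\tfrac12\sqrt{m/n},\qquad\|U^TG\|_2\le C,\qquad\|G_T\|_2^2\le C\ln m
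$$
for all submatrices $G_T$ formed by $n$ rows. The first bound is the standard one for tall sign matrices \cite[Theorem 4.6.1]{Vershynin}. The other two follow from Hoeffding's inequality $\Pr(|u^TGz|>t)\le2e^{-nt^2/2}$ for unit $u$ and $z$, by a union bound over $1/4$-nets and over $T$.

Fix $\beta\le m/n$ and $(x,z)$, and put $\theta=\|\Pi A_0x+Gz\|_{[\beta]}$. Projecting onto the orthogonal complement of the columns of $U$ gives
$$
\theta\ge\frac{\|\Pi A_0x+Gz\|_2}{\sqrt m}\ge\frac{\|Gz\|_2-\|U^TGz\|_2}{\sqrt m}\ge\frac{\|z\|_2}{4\sqrt n}.
$$
Let $T$ index the $n$ entries of $Gz$ that are largest in absolute value. Then
$$
\|Gz\|_{[\beta]}^2\le\Big(\frac1n+\frac\beta m\Big)\|G_Tz\|_2^2\le\frac{C\ln m}{n}\|z\|_2^2\le C\theta^2\ln m .
$$
Since $\|\cdot\|_{[\beta]}$ is a norm invariant under $\Pi$, we get
$\gamma_\beta(A_0)\|x\|_2^2\le\|\Pi A_0x\|_{[\beta]}^2\le C\theta^2\ln m$.
Testing $A_0$ on a random sign vector shows $\gamma_\beta(A_0)\le2\ln(4m)/n$, so also $\gamma_\beta(A_0)\|z\|_2^2\le C\theta^2\ln m$. Adding the two bounds proves (\ref{profile}).

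\medskip\noindent
\emph{Proof of (\ref{cap}).} Let $\beta=\lfloor d/n\rfloor$ and $\tau=\gamma_\beta(A_0)$. Choose a unit vector $x$ such that $y=A_0x$ has $\|y\|_{[\beta]}^2=\tau$. Write $y=y'+y''$, where $y''$ is the part of $y$ on $T=\{i:y_i^2>2\tau\}$. By Markov's inequality, the sample $I$ misses $T$ with probability at least $1/2$. For $i\in T$, counting subsets gives
$$
\Pr(I\cap T=\{i\})=\frac{\beta}{m-|T|-\beta+1}\Pr(I\cap T=\emptyset)\ge\frac\beta{2m}.
$$
These events are disjoint, so
$$
\|y'\|_\infty^2\le2\tau,\qquad\|y''\|_2^2\le2m\tau/\beta .
$$

Deleting zero rows and rescaling rows do not change $\gamma(\bS A)$, so assume that $\bS$ has unit rows. Let $V\subset R^m$ be their absolutely convex hull, and let $P$ be the orthogonal projector onto their span. The matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin} states that
$$
\mathbb E\sup_{v\in V}\big|\,\|G^Tv\|_2-\|v\|_2\big|\le\frac C{\sqrt n}\,\mathbb E\sup_{v\in V}|h^Tv|
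$$
for a standard Gaussian vector $h$. The right side is at most $C\sqrt{\ln m/n}$. Each of the following bounds thus holds with probability at least $0.99$:
$$
\sup_{v\in V}\big|\,\|G^Tv\|_2-\|v\|_2\big|\le\rho:=C\sqrt{\frac{\ln m}n},\qquad
\|\bS\Pi y'\|_\infty^2\le C\tau\ln m,\qquad
\|P\Pi y''\|_2^2\le400n\tau .
$$
The first is Markov's inequality, and the second is Hoeffding's inequality for the signs of $\Pi$. The third is Markov's inequality again, since
$\mathbb E\|P\Pi y''\|_2^2={\rm rank}(P)\|y''\|_2^2/m\le2d\tau/\beta\le4n\tau$.

Assume all three. As $\rho\le1/2$, every row of $\bS A$ has length at least $1/\sqrt8$. Every $v\in V$ with $G^Tv=0$ has $\|v\|_2\le\rho$. So linear programming duality gives
\begin{align*}
\min_z\|\bS(\Pi y+Gz)\|_\infty
&=\max\{v^T\Pi y:\ v\in V,\ G^Tv=0\}\\
&\le\|\bS\Pi y'\|_\infty+\rho\,\|P\Pi y''\|_2\ \le\ C\sqrt{\tau\ln m}.
\end{align*}
For a minimizer $z$, the vector $(x,z)$ has length at least $1$ and satisfies $g(\bS A,(x,z))\le C\tau\ln m$. This proves (\ref{cap}).
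\end{pf}

By Lemma \ref{step}, (\ref{cap}) is a lower bound on actual iteration counts. From a suitable starting point, every selection rule on the sketched system needs at least $1/(4\gamma(\bS A))$ steps to halve the error. Two examples show the size of the effects.

\begin{exa}[Sketching against \texttt{MWRK}]\label{ex1}
Let $f_1,\ldots,f_n$ be the coordinate vectors, and let $1\le p\le m/n$. Let $A_p$ have $p$ rows equal to $f_n^T$, with the other rows shared as evenly as possible among $f_1^T,\ldots,f_{n-1}^T$. Each of the latter occurs at least $m/(2n)$ times. We claim that
\begin{equation}\label{linear}
\frac{\beta p}{4m}\le\gamma_\beta(A_p)\le\frac{\beta p}m\qquad\text{if }\beta p\le m/n .
\end{equation}
The upper bound comes from $x=f_n$. For the lower bound, let $\|x\|_2=1$. If $(f_n^Tx)^2\ge1/2$, then $\|A_px\|_{[\beta]}^2\ge(1-e^{-\beta p/m})/2\ge\beta p/(4m)$. Otherwise $\|A_px\|_{[\beta]}^2\ge\|A_px\|_2^2/m\ge1/(4n)$.

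Apply Theorem \ref{lower} with the matrix $A_p$ for $p=1$ in the role of $A_0$. For every oblivious sketch it gives a matrix with $\gamma(A)\ge c/(n\ln m)$ and, with probability $0.9$, $\gamma(\bS A)\le Cd\ln m/(nm)$. The worst-case iteration count therefore grows by a factor of at least $cm/(d\ln^2m)$. Up to logarithms, this cancels the factor $m/d$ saved in each step. So the speedup over \texttt{MWRK} observed on Gaussian matrices in \cite{ZhangLi} is at most polylogarithmic in the worst case, whichever oblivious sketch is used.
\end{exa}

\begin{exa}[\texttt{GCSK} against \texttt{CSK}]\label{ex2}
Let $n$ be large, $m=n^6$, $p=n^2$, $A=A_p$, $x_\star=f_n$ and $x_0=0$. Give both methods the sketch size of \cite{ZhangLi}, rounded to a multiple $d\in[n^2,2n^2]$ of $2\ell$. By (\ref{achieved}) and (\ref{linear}), \texttt{GCSK} halves the error within $Cn^3\ln^8n$ steps with probability $0.99$.

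Now let $\bS$ be an ordinary count sketch. With probability tending to one, no bucket receives more than $C\ln n$ copies of $f_n^T$. In a given row of $\bS A$, the first $n-1$ entries are independent. Each has a variance $\sigma^2\ge n^3/4$ and a fourth moment of at most $3\sigma^4+\sigma^2\le4\sigma^4$. By the Paley--Zygmund inequality, its square is at least $\sigma^2/2$ with probability at least $1/16$. Hence all rows of $\bS A$ have squared length at least $cn^4$, except with probability $de^{-cn}$. It follows that $g(\bS A,f_n)\le Cn^{-4}\ln^2n$.

By Lemma \ref{step}, \texttt{CSK} needs at least $cn^4/\ln^2n$ steps to halve the error. This is $cn/\ln^{10}n$ times as many as \texttt{GCSK}, on a sketch of the same size. Uniform sampling of $d$ rows does not help either, since it misses $f_n^T$ altogether with probability at least $1-2/n^2$.
\end{exa}

These gains are in the number of iterations for a given sketch size. Since $\gamma_\beta\le\beta\gamma_1$, raising $d$ above $n\,{\rm polylog}\,m$ does not improve our bound on the total arithmetic. Theorem \ref{lower} shows that, up to logarithms, the same limit applies to every oblivious sketch.

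\end{document}
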